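# Equivalence of $f$-Divergence Regularization to Randomly Perturbed Empirical Risk Minimization: Sharp Thresholds on the Regularization Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In empirical risk minimization with $f$-divergence regularization (ERM-$f$DR), one divergence can be exchanged for another by transforming the empirical risk. This paper determines when the divergence can be removed altogether, by a random transformation that is independent of the data. For losses in $[0,1]$ and arbitrarily many models, a necessary and sufficient condition is given, together with an explicit additive perturbation. The condition exhibits a sharp threshold in the regularization factor $\lambda$. It holds if and only if $\lambda\ge 8$ for the reverse relative entropy, $\lambda\ge 9$ for the Hellinger divergence, $\lambda\ge 11.606\ldots$ for the Jensen–Shannon divergence, and $\lambda\ge 1/2$ for the $\chi^2$ divergence. All power divergences are resolved as well. Finally, on an infinite-dimensional cone containing both relative entropies and the Jeffreys, Hellinger and Jensen–Shannon divergences, the threshold is at most an absolute constant divided by $\ddot f(1)$.

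## I. Introduction

Empirical risk minimization (ERM) can be made less sensitive to the training dataset in two ways. The first is to optimize over probability measures and penalize the distance to a reference measure. The second is to perturb the empirical risk at random and solve an ordinary ERM problem. For the relative entropy the two coincide, since the Gibbs measure is the law of the minimizer under Gumbel perturbations. This identity extends to general sets of models [3], [4].

Daunas, Esnaola, Perlaza and Poor [1], [2] solved the ERM problem with $f$-divergence regularization (ERM-$f$DR) and studied the smallest regularization factor for which their solution exists. They also showed that the divergence can be replaced by any other after a monotone transformation of the empirical risk. That transformation depends on the dataset through the normalization function. This suggests asking whether a monotone transformation that is random, but independent of the dataset, can replace the divergence by *no regularizer at all*.

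The closest results come from discrete choice and online learning, where risks range over all of $\mathbb R$. The Williams–Daly–Zachary theorem characterizes additive perturbations by the signs of mixed derivatives of the choice probabilities [5], [6]. With four or more models, no additive perturbation reproduces the logarithmic barrier [7, Proposition 2.2] or the Tsallis entropy [8, Theorem 8]; see [9] for a recent account. For a uniform reference measure, these regularizers include the reverse relative entropy and the Hellinger divergence.

When risks are unbounded, the regularization factor can be scaled away. This paper shows that for bounded losses it decides the answer, and that the negative results above are reversed beyond a threshold independent of the number of models. Firstly, the question is reduced to the signs of explicit coefficients, which also form the law of the perturbation (Theorem 1). Secondly, these infinitely many inequalities are solved exactly for the power and Jensen–Shannon divergences (Theorem 2). Thirdly, the threshold is bounded uniformly over a cone containing five of the six examples in [1] (Theorem 3).

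## II. Empirical Risk Minimization Problem

Consider a set of models $\mathcal M\subseteq\mathbb R^d$, a predictor $h:\mathcal M\times\mathcal X\to\mathcal Y$ and a loss $\ell:\mathcal Y^2\to[0,1]$. A dataset $z=((x_i,y_i))_{i\le n}$ induces the empirical risk
$$\mathsf L_z(\theta)=\frac1n\sum_{i=1}^n\ell(h(\theta,x_i),y_i),$$
and ERM minimizes it over $\mathcal M$.

No structure is imposed on $h$ or $\ell$, so the statements below concern all measurable functions $\mathsf L:\mathcal M\to[0,1]$. For finite $\mathcal M$, all of them occur in a single learning problem: take $\mathcal X=[0,1]^{\mathcal M}$, $h(\theta,x)=x_\theta$, the absolute loss, and one data point $(x,0)$.

## III. The ERM with Random Transformations of the Risk

### A. Preliminaries

Throughout, $f$ is real-analytic on $(0,\infty)$, with $\ddot f>0$, $f(1)=\dot f(1)=0$ and $f(0)=f(0+)$. The condition $\dot f(1)=0$ is obtained by adding a multiple of $x-1$, which does not change the divergence. Given a probability measure $Q$ and $\lambda>0$, the ERM-$f$DR problem is
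$$\min_{P\ll Q}\ \int\mathsf L\,dP+\lambda\int f\Big(\frac{dP}{dQ}\Big)dQ. \tag{1}$$
It has a unique solution whenever $\mathcal M$ is finite.

Let $b=1/\lambda$ and $r=\mathsf L/\lambda\in[0,b]$. Suppose that
$$\dot f(0+)<-b\quad\text{and}\quad b<\dot f(\infty), \tag{2}$$
which holds for all large $\lambda$. For $t\in[0,b]$, define
$$F_t(x)=\dot f^{-1}\big(\dot f(x)-t\big),\qquad H_t(x)=-\partial_tF_t(x)=\frac1{\ddot f(F_t(x))}.$$
These functions are analytic near $[1,\infty)$, and primes denote derivatives in $x$. By [1, Theorem 1], the solution $P_r$ to (1) satisfies
$$\frac{dP_r}{dQ}(\theta)=F_{r(\theta)}(x),\qquad\text{where}\quad\int F_{r(\theta)}(x)\,dQ(\theta)=1. \tag{3}$$
By monotonicity, the last equation has exactly one root, which lies in $[1,\dot f^{-1}(b)]$.

Two classical facts are used [10]. *Lagrange inversion* states that if $A$ is analytic near $1$ and $x(s)$ is the root of $x=1+sA(x)$ near $1$, then for small $s$,
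$$F_b(x(s))=F_b(1)+\sum_{k\ge1}\frac{s^k}{k!}\,\frac{d^{k-1}}{dx^{k-1}}\big[F_b'(x)A(x)^k\big]_{x=1}. \tag{4}$$
*Pringsheim's theorem* implies that a function that is analytic at every point of $[0,s_0]$, and has nonnegative Taylor coefficients at $0$, equals its Taylor series on $[0,s_0]$.

### B. Problem Formulation

**Definition 1.** For finite $\mathcal M$, the triple $(f,\lambda,Q)$ is *perturbative* if there is a random function $V:\mathcal M\times[0,1]\to\mathbb R$, nondecreasing in its second argument, with the following property. For every $\mathsf L:\mathcal M\to[0,1]$, the minimizer of $\theta\mapsto V(\theta,\mathsf L(\theta))$ is almost surely unique, and its law solves (1).

The transformations may be nonlinear and arbitrarily dependent across models. Their law may depend on $f$, $\lambda$ and $Q$, but not on $\mathsf L$.

Let $\mathcal A_f$ be the set of $\lambda$ for which $(f,\lambda,Q)$ is perturbative for every finite $\mathcal M$ and every $Q$. If $V$ works for $\lambda$, then $(\theta,l)\mapsto V(\theta,l\lambda/\lambda')$ works for $\lambda'>\lambda$. Hence $\mathcal A_f$ is empty or a half-line.

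### C. Solution to the Equivalence Problem

Define $c_0=F_b(1)$ and, for $k\ge1$,
$$c_k(t_1,\dots,t_k)=\frac1{k!}\,\frac{d^{k-1}}{dx^{k-1}}\Big[F_b'(x)\prod_{j=1}^kH_{t_j}(x)\Big]_{x=1}. \tag{5}$$

**Theorem 1.** Under (2), the following statements are equivalent.

(a) For infinitely many $K$, the triple $(f,\lambda,Q)$ is perturbative when $Q$ is uniform on $K$ models.

(b) For all $k\ge1$, $c_k\ge0$ on $[0,b]^k$.

(c) There is a random vector $(\eta_0,\dots,\eta_J)$ of finite random length, with $\eta_0=0$, such that the following holds for every $\mathcal M$, $Q$ and $\mathsf L$. If $\theta_0,\theta_1,\dots$ are drawn from $Q$, independently of each other and of the vector, then
$$\min_{0\le j\le J}\ \mathsf L(\theta_j)+\lambda\eta_j \tag{6}$$
is almost surely attained at a single index, and the law of the selected model solves (1).

(d) $\lambda\in\mathcal A_f$.

In (c), one can take $\Pr(J=0)=c_0$ and give $(\eta_1,\dots,\eta_k)$ the density $c_k(b-\eta_1,\dots,b-\eta_k)$ on $(0,b)^k$, jointly with the event $\{J=k\}$.

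*Proof.* **(a) implies (b).** This step uses the sign condition of [5]. Fix $k$ and take $K>k+1$. Assign the scaled risk $t_0=b$ to model $0$, the scaled risks $t_1,\dots,t_k$ to models $1,\dots,k$, and zero to the others. Model $0$ is selected with probability
$$\mathbb E\Big[W\prod_{j=1}^k\mathbf 1\{V(j,\lambda t_j)>V(0,1)\}\Big],$$
where the indicator $W$ does not depend on $t_1,\dots,t_k$. Each factor is nondecreasing in its own variable. Thus the mixed increment of this probability over any box is nonnegative.

By (3), the same probability is $F_b(x)/K$, where
$$x=1+\frac1KA(x),\qquad A(x)=\sum_{j=0}^k\big(x-F_{t_j}(x)\big).$$
The root is jointly analytic in $(1/K,t_1,\dots,t_k)$ near $1/K=0$. The operator $\partial_{t_1}\cdots\partial_{t_k}$ annihilates the powers of $A$ below the $k$th, and maps $A^k$ to $k!\prod_jH_{t_j}$. Therefore (4) gives
$$0\le\partial_{t_1}\cdots\partial_{t_k}F_b(x)=k!\,c_kK^{-k}+O(K^{-k-1}),$$
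and (b) follows as $K\to\infty$.

**(b) implies (c).** Given a probability measure $\mu$ on $[0,b]$, let
$$A(x)=\int\big(x-F_t(x)\big)d\mu(t)=\int_0^b\mu((t,b])H_t(x)\,dt.$$
For $s\in[0,1]$, the equation $x=1+sA(x)$ is the normalization equation in (3) for the risk distribution $(1-s)\delta_0+s\mu$. Since $1-s+s\int F_t'\,d\mu>0$, its root $x(s)$ is analytic at every point of $[0,1]$. The coefficients in (4) are nonnegative by (b). With $x_\mu=x(1)$, Pringsheim's theorem yields
$$c_0+\sum_{k\ge1}\int_{[0,b]^k}c_k(t)\prod_{j=1}^k\mu((t_j,b])\,dt=F_b(x_\mu). \tag{7}$$
For $\mu=\delta_b$, the right-hand side is one. Hence the law in the statement is a probability law. The minimizing index in (6) is almost surely unique, because $\eta_1,\dots,\eta_J$ have a joint density.

Let $M_r=\min_j\{r(\theta_j)+\eta_j\}$, which lies in $[0,b]$. For $u\in[0,b)$, apply (7) to the law $\mu$ of $(r\wedge u)+b-u$ under $Q$. For $\eta>0$, it satisfies $\mu((b-\eta,b])=Q(r>u-\eta)$. Adding a constant to the risk does not change the solution, so $F_b(x_\mu)$ is the density of $P_{r\wedge u}$ on $\{r>u\}$. Consequently,
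$$\Pr(M_r>u)=Q(r>u)\,\mathbb E\prod_{j=1}^JQ(r>u-\eta_j)=P_{r\wedge u}(r>u). \tag{8}$$

Let $\Psi(r)$ be the optimal value of (1) divided by $\lambda$. Optimality gives
$$\int(\tilde r-r)\,dP_{\tilde r}\le\Psi(\tilde r)-\Psi(r)\le\int(\tilde r-r)\,dP_r.$$
When $r$ is replaced by $\tilde r$, the constant $\dot f(x)$ in (3) moves by at most $\|\tilde r-r\|_\infty$. Since $\dot f^{-1}$ is Lipschitz on $[-b,b]$,
$$\Psi(\tilde r)-\Psi(r)=\int(\tilde r-r)\,dP_r+O(\|\tilde r-r\|_\infty^2). \tag{9}$$
Thus $u\mapsto\Psi(r\wedge u)$ is Lipschitz, vanishes at zero, and has right derivative (8). Integration gives $\mathbb EM_r=\Psi(r)$ for every $r$.

Differentiate this identity along $r+\varepsilon(\tilde r-r)$ at $\varepsilon=0+$. If $\hat\theta$ is the model selected by (6), dominated convergence and (9) give
$$\mathbb E\big[(\tilde r-r)(\hat\theta)\big]=\int(\tilde r-r)\,dP_r.$$
Subtracting the case $\tilde r=0$ from the case $\tilde r=b\mathbf 1_B$ shows that $\Pr(\hat\theta\in B)=P_r(B)$ for every measurable $B$.

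**(c) implies (d).** Take $V(\theta,l)=l+\lambda\xi(\theta)$, where $\xi(\theta)=\min\{\eta_j:j\le J,\ \theta_j=\theta\}$, and $\xi(\theta)=2b$ if $\theta$ is not drawn.

Finally, (d) implies (a) by definition. ∎

### D. Examples

*1) Kullback–Leibler Divergence.* Here $F_t(x)=H_t(x)=e^{-t}x$, so $c_k=e^{-b}\prod_je^{-t_j}$ and $\mathcal A_f=(0,\infty)$. The construction (6) is a truncation of the Poisson representation in [3], [4].

*2) $\chi^2$ Divergence.* For $f(x)=(x-1)^2$, it holds that $\mathcal A_f=[1/2,\infty)$.

If $b\le2$, take $J=1$ and $\eta_1$ uniform on $(0,2)$. The selected model has density $1+(\int r\,dQ-r)/2$, which is the solution to (1).

If $b>2$, the solution has density $(1+(a-r)/2)_+$ for a constant $a$. Let $Q$ be uniform on $K$ models, with $K$ large. Assign scaled risks near $t=b-2/m$ to a fraction $m\in(2/b,1)$ of the models, including models $0,1,2$, and assign $b$ to the rest. If $S$ is the sum of the scaled risks in the first group divided by $K$, then
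$$m\Big(1+\frac a2\Big)-\frac S2+(1-m)\Big(1+\frac{a-b}2\Big)_+=1.$$
Thus $a$ is concave in $S$, with a corner at $S=mt$. The probability of model $0$ therefore has a negative mixed increment over small squares $(t_1,t_2)\in[t-\delta,t+\delta]^2$. This violates the sign condition in the proof of Theorem 1.

*3) Jeffreys Divergence.* For any $f$, let $g=1/\ddot f$. Then $F_b'=H_b/g$ and $H_b'/H_b=g'(F_b)/g$. Hence $c_2(b,b)$ has the sign of $3g'(F_b(1))-g'(1)$. For $f(x)=(x-1)\log x$, one has $g(x)=x^2/(1+x)$, and this sign is negative for large $b$. Thus $\mathcal A_f$ excludes all small $\lambda$. Section V shows that it is nonempty.

## IV. Analysis of the Regularization Factor

This section gives one necessary and one sufficient condition for Theorem 1(b). They are then shown to coincide for the divergences of interest. Both lemmas assume (2).

**Lemma 1.** If $\dot f(\infty)<\infty$ and all $c_k$ are nonnegative, then $(x-1)/H_b(x)$ has a critical point in $(1,\infty)$.

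*Proof.* As $x\to\infty$, $F_b(x)$ increases to the finite limit $\dot f^{-1}(\dot f(\infty)-b)$. Hence $(x-1)/H_b(x)\to\infty$. If there is no critical point, this function has an analytic inverse $x(s)$ on $[0,\infty)$. By (4) and Pringsheim's theorem,
$$F_b(x(s))=\sum_{k\ge0}c_k(b,\dots,b)s^k\ge c_1(b)s\qquad\text{for all }s\ge0.$$
Since $c_1(b)>0$, this contradicts the boundedness of $F_b$. ∎

The next lemma treats all orders and all arguments of (5) at once. It is a form of the method of steepest descent in which the maximum principle replaces the analysis of contours. Positivity of Lagrange coefficients is obtained from maps of the upper half-plane $\mathbb H$, in a different setting, in [11].

**Lemma 2.** Let $\dot f(0+)=-\infty$, $R>1$, $\vartheta_0\in(0,\pi]$, and
$$\mathcal S=\{x\in\mathbb C:0<|x|<R,\ 0<\arg x<\vartheta_0\}.$$
Suppose that $F_b$ and all $H_t$, $t\in[0,b]$, extend from $(0,R]$ to functions continuous on $\overline{\mathcal S}$ and holomorphic in $\mathcal S$. Suppose also that:

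(i) $F_b$ maps $\mathcal S$ injectively into $\mathbb H$, and is real at every zero of $H_t$ in $\overline{\mathcal S}$.

(ii) At every point of $\partial\mathcal S\setminus[0,R]$ where $H_t\ne0$, it holds that $\arg H_t(x)\ge\arg(x-1)$. Both arguments are continued from the value zero on $(1,R)$.

Then all $c_k$ are nonnegative.

*Proof.* Fix $t_1,\dots,t_k$, and define on $\mathcal S$
$$G(x)=\prod_{j=1}^k\frac{H_{t_j}(x)}{x-1},\qquad\Theta=-\arg G,\qquad u=-\mathbf 1\{\Theta>0\}\operatorname{Im}G.$$
The function $u$ is harmonic where $\Theta\ne0$. Near a point where $\Theta=0$, it equals $\max(-\operatorname{Im}G,0)$. Hence it is subharmonic.

Moreover, $u$ tends to zero at every boundary point other than $1$. On $[0,R]\setminus\{1\}$, this holds because $G$ is real. Elsewhere, either $G=0$, or $\Theta\le0$ by (ii). In the latter case $\Theta<\pi$ nearby, so that $u\ge0$ nearby.

Set $\tilde u=u\circ F_b^{-1}$ on the bounded set $F_b(\mathcal S)$, and $\tilde u=0$ on the rest of $\mathbb H$. By (i), a point of $\mathbb H\cap\partial F_b(\mathcal S)$ arises only from boundary points of the latter kind. There $\tilde u$ is continuous, zero, and nonnegative nearby, so it satisfies the sub-mean inequality. Thus $\tilde u$ is subharmonic on $\mathbb H$. It tends to zero at all real points except $F_b(1)$.

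The function $G^{-1/k}=(x-1)\prod_jH_{t_j}^{-1/k}$ is analytic near $1$, real on the real axis, and has positive derivative at $1$. Therefore $\Theta>0$ on the part of $\mathcal S$ near $1$. Since $F_b'(1)>0$, it follows that $\tilde u=-\operatorname{Im}(G\circ F_b^{-1})$ on a half-disc around $F_b(1)$.

Let $\Pi$ be the principal part of $G\circ F_b^{-1}$ at $F_b(1)$. Its coefficients are real, and its residue is $\operatorname{Res}_{x=1}GF_b'=kc_k$. The subharmonic function $\tilde u+\operatorname{Im}\Pi$ tends to zero at every real point and at infinity. By the maximum principle, it is nonpositive. Evaluating it at $iT$ for large $T$ gives
$$-kc_k/T+O(T^{-2})\le0,$$
and hence $c_k\ge0$. ∎

For $\alpha\in\mathbb R$, the power divergence $f_\alpha$ is defined by $\ddot f_\alpha(x)=x^{\alpha-2}$. The orders $\alpha=1$ and $\alpha=2$ were settled in Section III-D.

**Theorem 2.**

(a) If $\alpha<1$, then $\mathcal A_{f_\alpha}=[\lambda_\alpha,\infty)$, where
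$$\lambda_\alpha=(2-\alpha)\Big(\frac{2-\alpha}{1-\alpha}\Big)^{2-2\alpha}.$$
In particular, the threshold is $8$ for the reverse relative entropy $f_0$. It is $9$ for the Hellinger divergence $(1-\sqrt x)^2=f_{1/2}(x)/2$.

(b) If $\alpha>1$ and $\alpha\ne2$, then $\mathcal A_{f_\alpha}$ is empty.

(c) For the Jensen–Shannon divergence $f(x)=x\log\frac{2x}{x+1}+\log\frac2{x+1}$, it holds that $\mathcal A_f=[\lambda_{\rm JS},\infty)$, where
$$\lambda_{\rm JS}=\frac{-1}{\log(1-q^\star)}\approx11.606,\qquad q^\star=\max_{x>1}\frac{x^2-2x-1}{x(x^2+2x-1)}.$$

In each case, if $\lambda\notin\mathcal A_f$, then the triple with $Q$ uniform on $K$ models fails to be perturbative for all large $K$.

*Proof.* **(a)** Let $p=1-\alpha$. Condition (2) reads $b<1/p$, and it holds near $b=1/\lambda_\alpha$. Direct computation gives
$$F_t(x)=x(1+ptx^p)^{-1/p},\qquad H_t=F_t^{1+p},\qquad\frac{xH_t'(x)}{H_t(x)}=\frac{1+p}{1+ptx^p}.$$
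A point $x>1$ is critical in Lemma 1 exactly when
$$pb=x^{-p}\Big(p-\frac{1+p}x\Big).$$
The right-hand side is maximal at $R=(1+1/p)^2$, where it equals $p/\lambda_\alpha$. Thus Lemma 1 excludes every $\lambda$ slightly below $\lambda_\alpha$, and monotonicity excludes all smaller values.

Now let $b=1/\lambda_\alpha$, and apply Lemma 2 with this $R$ and $\vartheta_0=\pi\min(1,1/p)$. On $\overline{\mathcal S}$,
$$|ptx^p|\le pbR^p=\frac p{1+p}<1.$$
Hence the extensions exist, and $H_t$ vanishes only at $0$, where $F_b=0$. The map $x\mapsto x^{-p}+pb$ is injective on $\mathcal S$, and its values have arguments in $(-p\vartheta_0,0)$. Raising to the power $-1/p$ proves (i).

For (ii), write $x=|x|e^{i\vartheta}$. Since $\operatorname{Re}\frac1{1+w}\ge\frac1{1+|w|}$ for $|w|<1$,
$$\partial_\vartheta\arg H_t=\operatorname{Re}\frac{1+p}{1+ptx^p}\ge\frac{(1+p)^2}{1+2p}=\frac R{R-1}. \tag{10}$$
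On the arc $|x|=R$, one has $\partial_\vartheta\arg(x-1)=\operatorname{Re}\frac x{x-1}\le\frac R{R-1}$, which proves (ii) there.

On the side $\vartheta=\vartheta_0$, it suffices that $\arg H_t\ge\pi$. For $p\le1$, this follows from (10). For $p>1$, the number $1+ptx^p$ is positive on that side, so $\arg H_t=(1+p)\pi/p$.

**(b)** If $\mathcal A_{f_\alpha}$ is nonempty, then $c_k\ge0$ for all small $b$. Letting $b\to0$ in (5) gives
$$0\le\frac{d^{k-1}}{dx^{k-1}}x^{k(2-\alpha)}\Big|_{x=1}=\prod_{j=2}^k\big(j-k(\alpha-1)\big).$$
Choose the least $k\ge2$ with $k(\alpha-1)>2$. If $\alpha>2$, then $k=2$. If $\alpha<2$, then $k(\alpha-1)<3$. In both cases one factor is negative and any others are positive, which is a contradiction.

**(c)** Condition (2) reads $b<\log2$, and it holds near $b=1/\lambda_{\rm JS}$. With $q=1-e^{-t}$,
$$F_t(x)=\frac{e^{-t}x}{1+qx},\qquad H_t(x)=\frac{e^{-t}x(1+x)}{(1+qx)^2},$$
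and
$$x\frac d{dx}\log\frac{H_t(x)}{x-1}=\frac{1-qx}{1+qx}-\frac{2x}{x^2-1}. \tag{11}$$
This vanishes at $x>1$ exactly when $q=\frac{x^2-2x-1}{x(x^2+2x-1)}$. Lemma 1 and monotonicity therefore exclude $\lambda<\lambda_{\rm JS}$.

Let $b=1/\lambda_{\rm JS}$, so that $q\le q^\star$. The maximum defining $q^\star$ is attained at $R=1+\sqrt3+\sqrt{3+2\sqrt3}$, and $q^\star R<1$. Apply Lemma 2 with $\vartheta_0=\pi$. Condition (i) holds because $F_b$ is a Möbius automorphism of $\mathbb H$ and the zeros of $H_t$ are $0$ and $-1$.

On $|x|=R$, the angular derivative of $\arg H_t-\arg(x-1)$ is the real part of (11). This is at least
$$\frac{1-q^\star R}{1+q^\star R}-\frac{2R}{R^2-1}=0.$$
Finally, $\arg H_t$ equals $\pi$ on $(-1,0)$ and $2\pi$ on $(-R,-1)$. This proves (ii).

The last assertion follows from Theorem 1(a) and monotonicity in $\lambda$. ∎

For uniform $Q$, the regularizers $-\sum_i\log p_i$ and $-2\sum_i\sqrt{p_i}$ are, up to additive constants, $K$ times the reverse relative entropy and $\sqrt K$ times the Hellinger divergence. Theorem 2 therefore locates where the obstructions in [7] and [8] begin.

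**Corollary 1.** For every $K$, one additive perturbation reproduces the minimizer of $\sum_ip_iL_i-\sum_i\log p_i$ over the simplex for all $L\in[0,K/8]^K$. The same holds for $\sum_ip_iL_i-2\sum_i\sqrt{p_i}$ and all $L\in[0,\sqrt K/9]^K$. If either $8$ or $9$ is replaced by a smaller positive constant, the corresponding statement fails for all large $K$.

## V. Equivalence on a Cone of $f$-Divergences

This section shows that a finite threshold does not depend on the closed forms used above. A *Stieltjes function* is a finite function on $(0,\infty)$ of the form
$$\kappa(\omega)=\kappa_\infty+\int_{[0,\infty)}\frac{d\rho(a)}{\omega+a},\qquad\kappa_\infty\ge0,\ \rho\ge0. \tag{12}$$

The functions $f$ for which $x\ddot f(x)$ is a Stieltjes function form a convex cone. It contains the Kullback–Leibler, reverse relative entropy, Jeffreys, Hellinger and Jensen–Shannon divergences. For these, $x\ddot f(x)$ equals $1$, $1/x$, $1+1/x$, $1/(2\sqrt x)$ and $1/(1+x)$, respectively.

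**Theorem 3.** There is an absolute constant $C_0$ such that $\lambda\in\mathcal A_f$ whenever $x\ddot f(x)$ is a Stieltjes function and $\lambda\ddot f(1)\ge C_0$.

*Proof.* The proof is a saddle-point argument that is uniform in $f$, $k$ and $t_1,\dots,t_k$. The letters $c,C$ denote positive absolute constants, and $b$ is taken smaller than an absolute constant.

Rescale so that $\ddot f(1)=1$. Then $\ddot f(x)\ge1/x$ for $x\le1$ and $\ddot f(x)\ge1/x^2$ for $x\ge1$, so (2) holds for $b<1$.

If $\psi\not\equiv0$ is a Stieltjes function, then so is $1/\psi(1/\omega)$ [12, Chapter 7]. Hence $\kappa(\omega)=\omega/\ddot f(1/\omega)$ has the form (12), with $\kappa(1)=1$. For $\omega>0$, (12) and the Cauchy–Schwarz inequality give
$$\omega|\kappa'|\le\kappa,\quad\omega\kappa''\le2|\kappa'|,\quad\omega|\kappa'''|\le3\kappa'',\quad2(\kappa')^2\le\kappa\kappa''. \tag{13}$$

*Step 1: An integral formula.* The function $U_t(\omega)=1/F_t(1/\omega)$ solves $\partial_tU_t=U_t\kappa(U_t)$, with $U_0=\omega$. Consider a complex $\omega$ with $\operatorname{Re}\omega>0$ and $\kappa(|\omega|)\le9$.

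Every $w$ in the disc of radius $|\omega|/2$ about $\omega$ satisfies $|w+a|\ge(|\omega|+a)/3$ for $a\ge0$. Thus $|\kappa(w)|\le27$ and $|\kappa''(w)|\le27\kappa''(|\omega|)$. For $t\le b$, the flow $U_t$ is therefore holomorphic on the concentric disc of radius $|\omega|/4$, and it moves points by at most $Cb|\omega|$. Define
$$\Delta_t=\int_0^t\big(U_s\kappa'(U_s)-\kappa(U_s)\big)ds,\qquad\Delta_*=\log\frac{\omega^2U_b'}{U_b^2}.$$
Since $\Delta_t'=\int_0^tU_s\kappa''(U_s)U_s'\,ds$, Cauchy's estimates give
$$|\Delta_t'|\le Cb|\omega|\kappa''(|\omega|),\quad|\Delta_t''|\le Cb\kappa''(|\omega|),\quad|\Delta_*^{(j)}|\le Cb|\omega|^{-j}\ \ (j=0,1,2). \tag{14}$$

Differentiation in $t$ shows that $\omega H_t(1/\omega)=\omega\kappa(U_t)/U_t=\kappa(\omega)e^{\Delta_t}$. Set
$$I_0(\omega)=\frac{\kappa(\omega)^k}{\omega^2(1-\omega)^k},\qquad\Delta=\Delta_*+\sum_{j=1}^k\Delta_{t_j},\qquad I=I_0e^\Delta.$$
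The substitution $x=1/\omega$ in (5) gives $kc_k=-\operatorname{Res}_{\omega=1}I$. For any $\sigma\in(0,1)$ with $\kappa(\sigma)\le9$, the function $I$ is $O(|\omega|^{-2})$ at infinity in $\operatorname{Re}\omega\ge\sigma$, and its only pole there is $1$. Therefore
$$kc_k=\frac1{2\pi}\int_{\mathbb R}I(\sigma+i\tau)\,d\tau. \tag{15}$$

*Step 2: Choice of $\sigma$.* On the interval $\mathcal I=\{\omega\in(0,1):\kappa(\omega)\le9\}$, (13) and (14) give $|\Delta_t'|\le|\kappa'|/(2\kappa)$ and $|\Delta_*'|\le1/\omega$. Hence
$$\frac k{1-\omega}-\frac{9k}{2\omega}\le(\log I)'\le\frac k{1-\omega}-\frac1\omega-\frac{k|\kappa'|}{2\kappa}. \tag{16}$$
In particular, $(\log I)'>0$ on $[5/6,1)$.

Suppose that it is positive on all of $\mathcal I$. Then $|\kappa'|/\kappa\le2/(1-\omega)$ there. Together with $\kappa(1/2)\le2$, this gives $\kappa\le8$ on $\mathcal I$, so that $\mathcal I=(0,1)$. But the upper bound in (16) is negative near zero, a contradiction.

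There is therefore $\sigma<5/6$ with $1\le\kappa(\sigma)\le9$ and $(\log I)'(\sigma)=0$. Let
$$\Sigma=(\log I_0)''(\sigma)=\frac2{\sigma^2}+\frac k{(1-\sigma)^2}+k(\log\kappa)''(\sigma).$$
By (13), $\kappa''(\sigma)/18\le(\log\kappa)''(\sigma)\le\kappa''(\sigma)$.

*Step 3: An integrable bound.* For $\omega=\sigma+i\tau$, let
$$E(\tau)=\int_0^{|\tau|}s\,\kappa''(|\sigma+is|)\,ds,\qquad\tau_0=\min(|\tau|,\sigma).$$
The majorant $\kappa_\infty+\int|\omega+a|^{-1}d\rho(a)$ of $|\kappa(\omega)|$ has derivative at most $-\tau\kappa''(|\omega|)/2$ for $\tau\ge0$. Thus $|\kappa(\omega)|\le\kappa(\sigma)-E(\tau)/2$.

Also, $|\operatorname{Im}\Delta_t'(\omega)|\le Cb|\tau|\kappa''(|\omega|)$. For $|\tau|\ge\sigma$, this follows from the first bound in (14). For $|\tau|\le\sigma$, it follows from the second, because $\Delta_t'(\sigma)$ is real and $\kappa''(\sigma)\le2^{3/2}\kappa''(|\omega|)$ by (13). Integration gives $|\operatorname{Re}\Delta_t(\omega)-\Delta_t(\sigma)|\le CbE(\tau)$. For small $b$, therefore,
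$$\frac{|\kappa(\omega)e^{\Delta_t(\omega)}|}{\kappa(\sigma)e^{\Delta_t(\sigma)}}\le e^{-cE(\tau)}\le e^{-c'\kappa''(\sigma)\tau_0^2},$$
with $c'>0$ absolute. Multiplying the factors of $I$ and using $\tau_0\le5(1-\sigma)$ yields
$$\frac{|I(\sigma+i\tau)|}{I(\sigma)}\le\frac{Ce^{-c\Sigma\tau_0^2}}{1+\tau^2/\sigma^2}\le\frac{C'}{1+\Sigma\tau^2}, \tag{17}$$
with $C'$ absolute.

*Step 4: Positivity.* The ratio $I_0(\sigma+i\tau)/I_0(\sigma)$ equals $\mathbb Ee^{-i\tau X}$, where $X$ has variance $\Sigma$ and is the sum of the following independent terms:

- the variable $\Gamma/\sigma$, where $\Gamma$ has density $\gamma(v)=ve^{-v}\mathbf 1\{v>0\}$;
- the negatives of $k$ exponential variables of rate $1-\sigma$;
- $k$ nonnegative variables with Laplace transform $\kappa(\sigma+\cdot)/\kappa(\sigma)$.

By (13), their third absolute central moments sum to at most $C\Sigma/\sigma$. The choice of $\sigma$ gives $\Delta'(\sigma)=\mathbb EX$, and (14) gives $|\Delta''|\le Cb\Sigma$ on the line of integration. With $Z=(X-\mathbb EX)/\sqrt\Sigma$, it follows that
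$$\frac{I(\sigma+iv/\sqrt\Sigma)}{I(\sigma)}=\mathbb E\big[e^{-ivZ}\big]\,e^{O(bv^2)}. \tag{18}$$

Suppose that the theorem is false. By Theorem 1, there is a sequence of choices of $f,b,k,t_1,\dots,t_k$ with $b\to0$ and $c_k<0$. Pass to a subsequence along which $(\sigma\sqrt\Sigma)^{-1}\to\delta\in[0,1]$.

If $\delta=0$, Lyapunov's central limit theorem shows that $Z$ converges in law to a standard normal variable.

If $\delta>0$, then along a further subsequence $Z$ converges in law to $\delta(\Gamma-2)+Y$, with $Y$ independent of $\Gamma$. The variable $Y$ is centered, because the variances are bounded. Hence $\Pr(Y\le0)>0$, and the density of the limit at zero, $\delta^{-1}\mathbb E\gamma(2-Y/\delta)$, is positive.

In both cases the limit has a continuous density that is positive at zero. By (15), (17), (18), dominated convergence and Fourier inversion, $kc_k\sqrt\Sigma/I(\sigma)$ converges to that positive value. This contradicts $c_k<0$. ∎

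## VI. Conclusions

For bounded losses, each of the six divergences considered in [1] is exactly equivalent to unregularized ERM under a data-independent perturbation once $\lambda$ is large enough. The required $\lambda$ does not grow with the number of models, and additive perturbations always suffice.

The resulting threshold differs from the one that governs existence. For the reverse relative entropy, (1) has a solution for every $Q$ and $\mathsf L$ when $\lambda>1$, whereas the equivalence begins at $\lambda=8$. This is a regime of strong regularization, in which $dP/dQ$ lies in $[8/9,8/7]$.

Two constants are not determined here. One is the Jeffreys threshold, which is shown to be positive and finite. The other is the best $C_0$ in Theorem 3, which is at least $8$ by Theorem 2.

## References

[1] F. Daunas, I. Esnaola, S. M. Perlaza, and H. V. Poor, "Equivalence of the empirical risk minimization to regularization on the family of $f$-divergences," arXiv:2402.00501, 2024.

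[2] F. Daunas, I. Esnaola, S. M. Perlaza, and H. V. Poor, "Empirical risk minimization with $f$-divergence regularization," arXiv:2601.13191, 2026.

[3] C. J. Maddison, D. Tarlow, and T. Minka, "A* sampling," in *Proc. NeurIPS*, 2014.

[4] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[5] D. McFadden, "Econometric models of probabilistic choice," in *Structural Analysis of Discrete Data with Econometric Applications*. MIT Press, 1981.

[6] M. Fosgerau, D. McFadden, and M. Bierlaire, "Choice probability generating functions," *J. Choice Modelling*, vol. 8, 2013.

[7] J. Hofbauer and W. H. Sandholm, "On the global convergence of stochastic fictitious play," *Econometrica*, vol. 70, 2002.

[8] B. Kim and A. Tewari, "On the optimality of perturbations in stochastic and adversarial multi-armed bandit problems," in *Proc. NeurIPS*, 2019.

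[9] J. Lee, J. Honda, S. Ito, and M. Oh, "Revisiting follow-the-perturbed-leader with unbounded perturbations in bandit problems," arXiv:2508.18604, 2025.

[10] P. Flajolet and R. Sedgewick, *Analytic Combinatorics*. Cambridge University Press, 2009.

[11] J.-G. Liu and R. L. Pego, "On generating functions of Hausdorff moment sequences," *Trans. Amer. Math. Soc.*, vol. 368, 2016.

[12] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, 2012.
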